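\documentclass[]{article}

\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm, algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\children}{\mathcal{C}}
\newcommand{\parent}{\mathcal{P}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\internal}{\mathcal{I}}

\title{\bfseries Incentives in Multilevel Fair Allocation\\ with Matroid-Rank Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lucet, Benabbou, Beynier and Maudet allocate goods in a tree whose leaves have matroid-rank utilities, so that the outcome is efficient and fair among the children of every node. With a single level, such allocations can be selected in a strategyproof way. We ask how much a member can gain by lying when there are several levels. We give a polynomial-time mechanism, efficient and fair at every node, under which no leaf and no internal node can more than double its utility, whatever the height of the tree. For Lorenz dominance the factor $2$ is optimal, even for lotteries over fair allocations. Our mechanism is strategyproof for every leaf whose utility is an approval set with a capacity, and this class is maximal for deterministic Lorenz-dominating mechanisms. With unrestricted matroid-rank utilities and at least $14$ goods, on every tree with several levels, no deterministic mechanism is strategyproof for the leaves and Lorenz-dominating even at the root alone. If fairness is relaxed to proportionality, the Multilevel General Yankee Swap is fair and group strategyproof for the leaves. In contrast, a deterministic efficient mechanism that is strategyproof for both leaves and internal nodes cannot guarantee any constant fraction of a proportional share.
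\end{abstract}

\section{Introduction}

Many resources reach their users through a hierarchy: a university serves its departments, which serve their laboratories, which serve their members. Lucet, Benabbou, Beynier and Maudet \cite{LBBM} model this by a tree. The leaves have matroid-rank utilities, an internal node values the total utility of its children, and every node must divide its bundle fairly among its children. They show that fairness and efficiency can be achieved at all nodes at once, provided that the utilities are known.

In practice, utilities are reported by the people who will receive the goods. With a single level this causes no difficulty, since the usual fair rules for matroid-rank utilities are strategyproof, even against coalitions \cite{BEF,BV,VZ,ST}. One may expect the same in a hierarchy, because each subtree acts as one matroid-rank agent \cite{LBBM} and every node can therefore run a strategyproof rule. However, a leaf's report counts at several levels. It affects how many items its department receives, which items these are, and how they are shared afterwards. This leads to our question: \emph{how much can a member of a fair hierarchy gain by lying?} The two applications that motivate \cite{LBBM} receive different answers.

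\subsection{Course allocation} \label{section: courses}

Sixteen courses have one seat left each. The seats must be shared efficiently and as equally as possible between two programs, and then within each program. The first program has students $x$ and $s$, and the second has a single student $q$.
\begin{itemize}
\item Student $q$ wants the eight history courses.
\item Student $s$ wants the mathematics courses $d_1,d_2$ and the four art courses.
\item Student $x$ wants any number of history courses, and at most two of the mathematics courses $b_1,b_2,d_1,d_2$.
\end{itemize}
If everyone is sincere, each program receives eight seats and $x$ gets $b_1$ and $b_2$. Now let $x$ conceal her interest in $b_1$ and $b_2$. Only fourteen seats are wanted, so each program receives seven, and one history seat moves to the first program. Within that program, fairness gives $x$ this seat together with $d_1$ and $d_2$. She now has three courses instead of two. Both outcomes are forced, so neither tie-breaking nor randomization can prevent the manipulation.

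\subsection{Vaccine allocation}

A hospital accepts some of the available doses and can store a limited number of them. Its utility is thus an approval set with one overall capacity. The manipulation above needs more than this: student $x$ had filled her quota in one subject while still having room in another. We show that hospitals can be given an incentive to report sincerely, with exact fairness at any number of administrative levels.

\subsection{Related work}

For a single level, Babaioff, Ezra and Feige \cite{BEF} gave a strategyproof Lorenz-dominating mechanism for matroid-rank utilities. Barman and Verma \cite{BV} proved it group strategyproof, extending the binary additive result of Halpern et al.\ \cite{HPPS}. Viswanathan and Zick \cite{VZ} and Suksompong and Teh \cite{ST} covered weighted criteria. Our negative results show that these theorems fail as soon as a second level is added. Multilevel and two-level allocation have since been studied for additive utilities \cite{LBBM2,Delegated}. To our knowledge, incentives have not been examined in these models or in that of \cite{LBBM}.

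We measure manipulability by the incentive ratio of Chen, Deng and Zhang \cite{CDZ}. For additive utilities, picking sequences have ratio $2$ \cite{XL}, whereas for submodular utilities the ratio of round robin equals the number of agents \cite{TY}. Our upper bound uses Murota's convolution theorem \cite{Murota}. Discrete concavity was previously applied to strategyproof matching under constraints by Kojima, Tamura and Yokoo \cite{KTY}. The last step of our bound follows the classical comparison between maximal and maximum common independent sets of two matroids \cite{KH}.

For divisible computing resources, hierarchical dominant resource fairness \cite{HDRF} combines group strategyproofness with a share guarantee for every node. Section~\ref{section: mgys} gives counterparts of these properties for indivisible goods. Its argument, which looks at the first step where two runs differ, is familiar from clock auctions \cite{MS}.

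\subsection{Contributions}

In Section~\ref{section: dma} we introduce the Deferred Multilevel Algorithm (\textbf{DMA}), which passes quotas down the tree and chooses the items only at the end. It is efficient and fair for all the criteria of \cite{LBBM}. No node can more than double its utility by lying, and a node whose utility is an approval set with a capacity cannot gain at all (Theorems~\ref{theorem: fair} and~\ref{theorem: two}).

In Section~\ref{section: limits} we show that both guarantees are optimal for Lorenz dominance, the first among all mechanisms and the second among deterministic ones (Theorems~\ref{theorem: lower} and~\ref{theorem: domain}). We then consider deterministic efficient mechanisms on an arbitrary tree with several levels and enough items. Strategyproofness for the leaves rules out exact fairness at the root (Theorem~\ref{theorem: root}). Strategyproofness for all nodes rules out any constant fraction of a proportional share (Theorem~\ref{theorem: starve}).

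In Section~\ref{section: mgys} we prove that the Multilevel General Yankee Swap, proposed in \cite{LBBM} as a heuristic, is group strategyproof for the leaves. It also guarantees a proportional share to the children of every node that uses Lorenz dominance.

\section{Model} \label{section: model}

We follow the notation of \cite{LBBM}. The set of goods is $\items$, with $|\items|=m$. We abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ by $S+g$ and $S-g$. The indicator vector of a set $S$ is $\chi_S$, that of an element $j$ is $\chi_j$, and $z(A)=\sum_{j\in A}z_j$.

\medskip
\noindent\textbf{Hierarchical structure.} The nodes of the tree $\tree$ are numbered $1,\ldots,n$ so that parents precede their children. Node $i$ has parent $\parent(i)$ and children $\children(i)$, and the leaves of its subtree form the set $\leaves(i)$. The sets of all leaves and of all internal nodes are $\leaves$ and $\internal$. Every internal node is assumed to have at least two children. The tree is \emph{monolevel} if $\internal=\{1\}$.

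\medskip
\noindent\textbf{Utility model.} A \emph{profile} $u$ gives each leaf $x$ a matroid rank function (MRF) $u_x$ on $\items$. A set $S$ is \emph{independent} for an MRF $r$ if $r(S)=|S|$. For a node $i$, let $\hat v_i(S)$ be the largest total utility that the leaves in $\leaves(i)$ can obtain by sharing $S$. This is the rank function of the union of their matroids. If $i$ is internal, a set is therefore independent for $\hat v_i$ exactly when it can be split into independent sets of the children of $i$.

\begin{definition}[capped utility]
An MRF $r$ is \emph{capped} if $r(S)=\min(\kappa,|S\cap D|)$ for some $D\subseteq\items$ and some integer $\kappa\ge0$. If $r(S)=|S\cap D|$, it is \emph{binary additive}, and we say that the agent \emph{approves} $D$.
\end{definition}

\noindent\textbf{Allocations.} A \emph{multilevel allocation} $\pi$ gives $\pi(1)=\items$ to the root, and gives the children of each node $i$ disjoint subsets of $\pi(i)$. The utility of $i$ is $v_i(\pi)=\sum_{x\in\leaves(i)}u_x(\pi(x))$. We call $\pi$ \emph{non-redundant} if the bundle of each leaf is independent and the bundle of each internal node $i\ne1$ is the union of those of its children. In that case $v_i(\pi)=|\pi(i)|$ for all $i\neq1$.

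\medskip
\noindent\textbf{Efficiency and fairness criteria.} Each internal node $a$ has a criterion $\Psi_a$ for comparing the utility vectors of its children. It is one of Lorenz dominance, weighted leximin, weighted Nash welfare, and weighted $p$-means welfare with $p\le1$, with the conventions of \cite{VZ} for zero utilities. Recall that $z$ Lorenz-dominates $y$ if, for every $k$, the sum of the $k$ smallest entries is at least as large in $z$ as in $y$.

\begin{definition}[efficiency and fairness \cite{LBBM}]
A multilevel allocation $\pi$ is \emph{efficient} if $v_1(\pi)=\hat v_1(\items)$. It is \emph{fair at $a\in\internal$} if $(v_j(\pi))_{j\in\children(a)}$ is at least as good under $\Psi_a$ as $(v_j(\pi'))_{j\in\children(a)}$, for every $\pi'$ with $\pi'(a)=\pi(a)$. It is \emph{fair} if it is fair at every internal node, and \emph{Lorenz-fair} if moreover every $\Psi_a$ is Lorenz dominance.
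\end{definition}

These notions are called multilevel utilitarian optimality and multilevel $\Psi$-maximization in \cite{LBBM}. Lorenz dominance at the root implies efficiency.

\medskip
\noindent\textbf{Incentive criteria.} A \emph{mechanism} $M$ maps each reported profile to a multilevel allocation. It is deterministic unless stated otherwise. It is efficient, or fair, if its output always is so for the reported profile. An internal node lies by coordinating the reports of its leaves, and it may then redistribute what they receive.

\begin{definition}[incentive ratio]
A mechanism $M$ has \emph{incentive ratio at most $\rho$ at node $i\neq1$} if, for all profiles $u,u'$ that agree outside $\leaves(i)$, the allocations $\pi=M(u)$ and $\pi'=M(u')$ satisfy
$$\hat v_i(\pi'(i))\le\rho\, v_i(\pi),$$
where $\hat v_i$ and $v_i$ are computed from $u$. It is \emph{strategyproof at $i$} if this holds with $\rho=1$.
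\end{definition}

\begin{definition}[group strategyproofness]
A mechanism $M$ is \emph{group strategyproof for the leaves} if there are no nonempty $K\subseteq\leaves$ and profiles $u,u'$ agreeing outside $K$ such that $\pi=M(u)$ and $\pi'=M(u')$ satisfy $u_x(\pi'(x))>u_x(\pi(x))$ for all $x\in K$.
\end{definition}

We assume that outputs are non-redundant for the reported profile. This does not weaken our negative results. Discarding redundant items preserves the reported utilities, hence efficiency and fairness, and it cannot make a lie more profitable.

\medskip
\noindent\textbf{Feasible vectors.} Given MRFs $(r_j)_{j\in N}$, a vector $z\in\mathbb Z_{\ge0}^N$ is \emph{feasible} if there are disjoint sets $S_j$ with $r_j(S_j)=|S_j|=z_j$. Let $f(A)$ be the largest total utility that the agents in $A\subseteq N$ can obtain from $\items$. The set $A$ is \emph{tight} for $z$ if $z(A)=f(A)$. We use the following standard consequence of matroid union.

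\begin{fact} \label{fact: tight}
A vector $z\in\mathbb Z_{\ge0}^N$ is feasible if and only if $z(A)\le f(A)$ for all $A\subseteq N$. This can be tested, and the sets $S_j$ found, in polynomial time. If $z$ is feasible and $z+\chi_j$ is infeasible for every $j\in J$, then some tight set contains $J$.
\end{fact}

\begin{proof}
The matroid union theorem \cite[Chapter 42]{Schrijver} states that
$$f(A)=\min_{U\subseteq\items}\Big(|\items\setminus U|+\sum_{j\in A}r_j(U)\Big).$$
Applying it to the truncations $\min(z_j,r_j)$ gives the first assertion, and the matroid partition algorithm gives the second. If $U,U'$ attain the minimum for $A,A'$, then using $U\cap U'$ for $A\cup A'$ and $U\cup U'$ for $A\cap A'$ shows that $f$ is submodular. Tight sets are thus closed under union, and each $j\in J$ belongs to one.
\end{proof}

\noindent\textbf{Claims.} Each criterion $\Psi_a$ has a \emph{gain function} \cite{VZ}, which assigns to a child $j$ with current utility $t$ a priority $\phi_j(t)$, non-increasing in $t$. A \emph{claim at $a$} is a pair $(j,t)$ with $j\in\children(a)$ and $1\le t\le m$. It stands for the $t$-th unit of utility of $j$. We list the claims at $a$ by decreasing $\phi_j(t-1)$, breaking ties by smaller $j$ and then by smaller $t$. In particular, $(j,t)$ precedes $(j,t+1)$.

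A vector $z$ \emph{grants} $(j,t)$ if $z_j\ge t$. It \emph{beats} $y$ if it grants the first claim on which the two differ. The General Yankee Swap goes through the list and grants each claim that keeps the vector feasible, so its correctness can be stated as follows.

\begin{fact}[{\cite[Theorem 3.2 and Proposition 3.4]{VZ}}] \label{fact: gys}
For any MRFs of the children of $a$ and any set of goods, the feasible vector that beats all other feasible vectors is optimal for $\Psi_a$.
\end{fact}

\section{Deferred Multilevel Algorithm} \label{section: dma}

The Sequential Multilevel Algorithm (\textbf{SMA}) of \cite{LBBM} chooses fair bundles for the children of the root and then recurses. It leaves open which fair bundles to choose, and an arbitrary choice can make lying very profitable.

\begin{example}
The root has two children: a node with leaves $x$ and $s$, and a leaf $q$. Let $B,B'$ be disjoint sets of size $\lambda\ge2$, and let $x$, $s$ and $q$ approve $B$, $B'$ and $B\cup B'$ respectively. \textbf{SMA} may give $B$ to $q$, leaving $x$ with nothing. If $x$ conceals one item of $B$, it may give $x$ the other $\lambda-1$.
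\end{example}

\noindent\textbf{Algorithm.} \textbf{DMA} also works top-down, but it only promises each node $j$ a \emph{quota} $z_j$. It maintains a frontier $F$ of nodes whose subtrees partition the leaves. In round $a$, node $a$ is replaced by its children. They compete for all of $\items$, subject to the promises made to the rest of the frontier.

\begin{algorithm}[h] \small
\caption{\small Deferred Multilevel Algorithm (DMA)}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tree$ -- a tree; $u$ -- a profile; $\Psi$ -- the criteria of the internal nodes
\State \textbf{Output:} $\pi$ -- a multilevel allocation
\State $F\gets\{1\}$ and $z_1\gets\hat v_1(\items)$
\For{$a\in\internal$ in increasing order}
  \State $F\gets(F-a)\cup\children(a)$, and $z_j\gets0$ for all $j\in\children(a)$
  \For{each claim $(j,t)$ at $a$, in order}
    \If{$z_j=t-1$ and $z|_F+\chi_j$ is feasible for $(\hat v_k)_{k\in F}$}
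      \State $z_j\gets t$
    \EndIf
  \EndFor
\EndFor
\State \Return any non-redundant $\pi$ with $|\pi(x)|=z_x$ for all $x\in\leaves$
\end{algorithmic}
\end{algorithm}

Let $z$ denote the final quotas, $F_a$ the frontier in round $a$, and $O_a=F_a\setminus\children(a)$.

\begin{lemma} \label{lemma: quotas}
For every $a\in\internal$:
\begin{enumerate}
\item[(i)] $z|_{F_a}$ is feasible and $z(\children(a))=z_a$;
\item[(ii)] no vector $y$ on $\children(a)$ such that $(y,z|_{O_a})$ is feasible beats $z|_{\children(a)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume by induction that, before round $a$, the quotas on the frontier are feasible and sum to $\hat v_1(\items)$. Take bundles witnessing this and split the bundle of $a$ among its children. This gives a feasible vector $y'$ on $F_a$ that agrees with $z$ on $O_a$ and has $y'(\children(a))=z_a$.

The round preserves feasibility, and at its end no coordinate in $\children(a)$ can be raised. By Fact~\ref{fact: tight}, some tight set $A$ contains $\children(a)$. Then $z(A)=f(A)\ge y'(A)$, so $z(\children(a))\ge z_a$. Equality holds because no feasible vector sums to more than $\hat v_1(\items)$.

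(ii) Suppose that the first claim $(j,t)$ on which the two vectors differ is granted by $y$. When it was examined, the quota of $j$ was $t-1$ and the tested vector was at most $(y,z|_{O_a})$ in every coordinate. The algorithm would thus have granted it.
\end{proof}

\begin{theorem} \label{theorem: fair}
\textbf{DMA} is efficient and fair. It runs in time polynomial in $n$ and $m$, given oracles for evaluating the $u_x$ and comparing gains.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma: quotas}(i), the output $\pi$ exists and $v_j(\pi)=z_j$ for every node $j$. In particular, it is efficient. Fix $a\in\internal$, and let $y$ be a vector that is feasible for the children of $a$ using only the goods in $\pi(a)$. The bundles $\pi(k)$, $k\in O_a$, are disjoint from $\pi(a)$, so $(y,z|_{O_a})$ is feasible. By Lemma~\ref{lemma: quotas}(ii) and Fact~\ref{fact: gys}, $z|_{\children(a)}$ is $\Psi_a$-optimal among these vectors $y$. They include the utility vectors of all allocations $\pi'$ with $\pi'(a)=\pi(a)$, so $\pi$ is fair at $a$.

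There are at most $nm$ feasibility tests. Each takes polynomial time by Fact~\ref{fact: tight}, since the functions $\hat v_k$ can themselves be evaluated by matroid partition.
\end{proof}

\noindent\textbf{The hierarchy seen from one node.} Fix a node $i\ne1$ and the reports outside $\leaves(i)$. We summarize the rest of the tree by a single set function $h$.

Concatenate the lists of claims of all rounds up to and including round $\parent(i)$, and give weight $2^{-\ell}$ to the $\ell$-th claim. For a non-redundant allocation $\sigma$, let $\Phi(\sigma)$ be the total weight of the listed claims $(j,t)$ with $|\sigma(j)|\ge t$. Each claim outweighs all later claims together. Applying Lemma~\ref{lemma: quotas}(ii) to the first round in which the bundle sizes of $\sigma$ differ from the quotas shows that the output of \textbf{DMA} maximizes $\Phi$ over non-redundant allocations.

No listed claim belongs to a proper descendant of $i$, since the parent of such a node has index at least $i>\parent(i)$. Hence $\Phi$ only depends on the vector $y$ of bundle sizes on
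$$N=(\leaves\setminus\leaves(i))+i.$$
We may write $\Phi(y)=\sum_j\psi_j(y(N_j))$, where $N_j$ consists of the members of $N$ in the subtree of $j$, and $\psi_j(t)$ is the total weight of the first $t$ claims of $j$. The sum ranges over the nodes whose claims are listed. The sets $N_j$ are pairwise nested or disjoint, and each $\psi_j$ is concave on $\{0,\ldots,m\}$. A function of this form is called \emph{laminar concave}.

For $S\subseteq\items$, let $h(S)$ be the maximum of $\Phi(y)$ subject to $y_i=|S|$ and $y_x=|A_x|$ for $x\in N-i$, where the $A_x$ are disjoint subsets of $\items\setminus S$ and each $A_x$ is independent for $u_x$. The function $h$ does not depend on the reports in $\leaves(i)$.

\begin{lemma} \label{lemma: h}
Whatever the reports in $\leaves(i)$, the bundle $\pi(i)$ returned by \textbf{DMA} maximizes $h$ among the independent sets of the reported $\hat v_i$. Moreover, $h(S)\ne h(T)$ whenever $|S|\ne|T|$.
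\end{lemma}

\begin{proof}
If $S$ is independent for the reported $\hat v_i$, then $h(S)=\Phi(\sigma)$ for some non-redundant $\sigma$. Hence $h(S)\le\Phi(\pi)\le h(\pi(i))$. For the second assertion, bundles of different sizes grant different claims of $i$, and different sets of claims have different weights.
\end{proof}

The main step is that $h$ has an exchange property, however many levels the tree has.

\begin{proposition} \label{proposition: exchange}
If $|B|<|T|$, there is $g\in T\setminus B$ such that
$$h(B+g)+h(T-g)\ge h(B)+h(T).$$
In particular, $h$ is submodular.
\end{proposition}

We recall the tools needed for the proof. Consider a function $H:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ whose \emph{domain}, the set of points where it is finite, is finite and nonempty. It is \emph{M-concave} if, for all $\xi,\eta$ in its domain and every coordinate $k$ with $\xi_k>\eta_k$, there is a coordinate $l$ with $\xi_l<\eta_l$ and
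$$H(\xi-\chi_k+\chi_l)+H(\eta+\chi_k-\chi_l)\ge H(\xi)+H(\eta).$$
This property is preserved by the substitution $\xi\mapsto-\xi$, and by adding coordinates that are zero throughout the domain. The following results are in \cite[Chapters 4 and 6]{Murota}, where $0$ denotes an additional coordinate.
\begin{enumerate}
\item[(M1)] For a matroid, the zero function with domain $\{\chi_A-|A|\chi_0 : A\text{ independent}\}$ is M-concave.
\item[(M2)] If $\Phi$ is laminar concave on $\{y\in\mathbb Z^N_{\ge0}:y(N)\le m\}$, then the function equal to $\Phi(y)$ at $y-y(N)\chi_0$, and to $-\infty$ at all other points, is M-concave.
\item[(M3)] If $H_1,\ldots,H_k$ are M-concave, so is their convolution
$$\xi\mapsto\max\{H_1(\xi^1)+\cdots+H_k(\xi^k):\xi^1+\cdots+\xi^k=\xi\}.$$
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{proposition: exchange}]
Let $V$ be the disjoint union of $\items$, $N$ and $\{0\}$. Consider the following functions on $\mathbb Z^V$, each equal to $-\infty$ outside the indicated points:
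\begin{itemize}
\item the function equal to $0$ at $\chi_U-|U|\chi_0$, for $U\subseteq\items$;
\item for each $x\in N-i$, the function equal to $0$ at $|A_x|\chi_x-\chi_{A_x}$, for $A_x$ independent for $u_x$;
\item the function equal to $\Phi(y)$ at $y(N)\chi_0-y$, for $y\in\mathbb Z_{\ge0}^N$ with $y(N)\le m$.
\end{itemize}
They are M-concave by (M1) and (M2), and so is their convolution $H$ by (M3).

Let $\xi(S)=\chi_S-|S|\chi_i$. Points of the above forms add up to $\xi(S)$ exactly when
$$\chi_U=\chi_S+\sum_{x\in N-i}\chi_{A_x},\qquad y_x=|A_x|\ \ (x\in N-i),\qquad y_i=|S|.$$
The equation for coordinate $0$ follows from these. A set $U$ satisfying the first equation exists exactly when $S$ and the $A_x$ are pairwise disjoint. Therefore $H(\xi(S))=h(S)$.

Apply M-concavity to $\xi(B)$, $\xi(T)$ and the coordinate $i$, which is allowed since $-|B|>-|T|$. The only coordinates in which $\xi(B)$ is smaller than $\xi(T)$ are the items $g\in T\setminus B$. For such an item, the two exchanged vectors are $\xi(B+g)$ and $\xi(T-g)$, which proves the inequality. Taking $T=B+g+g'$ for distinct $g,g'\notin B$ gives $h(B+g)+h(B+g')\ge h(B)+h(B+g+g')$, so $h$ is submodular.
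\end{proof}

\begin{theorem} \label{theorem: two}
On every tree, \textbf{DMA} has incentive ratio at most $2$ at every node $i\ne1$. If the true function $\hat v_i$ is capped, then $i$ cannot gain by any misreport.
\end{theorem}

\begin{proof}
Let $r$ be the true function $\hat v_i$. Let $B$ be the bundle of $i$ under sincere reports, so that its utility is $|B|$, and let $B'$ be its bundle under a misreport. All subsets of $B'$ are independent for the misreported function, so Lemma~\ref{lemma: h} gives
$$h(B')>h(B'-g)\qquad\text{for all }g\in B'.$$
Let $T=\{g\in B' : B\cup\{g\}\text{ is independent for }r\}$. We show that $|T|\le|B|$. Otherwise, Proposition~\ref{proposition: exchange} provides $g\in T\setminus B$ with
$$h(B+g)-h(B)\ \ge\ h(T)-h(T-g)\ \ge\ h(B')-h(B'-g)\ >\ 0,$$
where the second inequality is submodularity. As $B+g$ is independent for $r$, this contradicts Lemma~\ref{lemma: h}.

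Every item of $B'\setminus T$ has marginal value zero for $r$ given $B$, so $r(B'\setminus T)\le r(B)=|B|$. Hence
$$r(B')\le r(B'\setminus T)+|T|\le2|B|.$$

Now let $r(S)=\min(\kappa,|S\cap D|)$. If $|B|=\kappa$, no bundle is better than $B$. If $|B|<\kappa$, then $B\cup\{g\}$ is independent for every $g\in D$. Thus $B'\cap D\subseteq T$ and $r(B')\le|T|\le|B|$.
\end{proof}

The second assertion restricts neither the lies of $i$ nor the reports of the others. It covers every leaf with a capped utility. It also covers every internal node whose leaves are all binary additive, since $\hat v_i$ is then binary additive.

\section{Limits of Fair Mechanisms} \label{section: limits}

\noindent\textbf{Optimality of DMA.} We first scale up the example of Section~\ref{section: courses}. The parameter $\lambda$ below shows that the gain is not an effect of rounding.

\begin{theorem} \label{theorem: lower}
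For all integers $k\ge2$ and $\lambda\ge1$, there are a tree of height two, a profile, a leaf $x$ and a misreport of $x$ with the following property. The true utility of $x$ is $k\lambda$ in every Lorenz-fair allocation for the sincere profile, and at least $(2k-1)\lambda$ in every Lorenz-fair allocation after the misreport. Hence no ratio below $2$ can be guaranteed on all trees, even in expectation by a lottery over Lorenz-fair allocations.
\end{theorem}

\begin{proof}
The root has $k$ children: node $2$, with leaves $x$ and $s$, and $k-1$ further leaves. Partition the goods into $B,D,E,Q$ with
$$|B|=|D|=k\lambda,\qquad |E|=2k\lambda,\qquad |Q|=4k(k-1)\lambda.$$
The $k-1$ further leaves approve $Q$, leaf $s$ approves $D\cup E$, and
$$u_x(S)=\min\big(k\lambda,|S\cap(B\cup D)|\big)+|S\cap Q|.$$

Giving $B$ to $x$, giving $D\cup E$ to $s$, and dividing $Q$ equally among the other leaves uses all goods and gives $4k\lambda$ to each child of the root. Every Lorenz-fair allocation must do the same. Only node $2$ values $B\cup D\cup E$, so it receives exactly this set. Only $x$ values $B$, so its utility is $k\lambda$.

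Now let $x$ report that it approves $D\cup Q$. There remain $k(4k-1)\lambda$ valued goods, and they can be divided equally among the children of the root. Node $2$ must therefore receive $D\cup E$ and a set $Q'\subseteq Q$ of size $(k-1)\lambda$. It can give $D\cup Q'$ to $x$ and $E$ to $s$, for utilities $(2k-1)\lambda$ and $2k\lambda$. Lorenz dominance thus requires that $x$ receive at least $(2k-1)\lambda$ approved items, that is, all of $D\cup Q'$. This set is independent for $u_x$.
\end{proof}

We next show that capped utilities are the largest class on which strategyproofness is possible. A \emph{copy} of an MRF is obtained by renaming its items and adding or deleting items of value zero.

\begin{theorem} \label{theorem: domain}
Let $\mathcal D$ be a class of MRFs that contains the binary additive ones and is closed under copies. The following are equivalent:
\begin{enumerate}
\item[(i)] for every tree and set of goods, some Lorenz-fair mechanism is strategyproof at all leaves when utilities and reports belong to $\mathcal D$;
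\item[(ii)] every member of $\mathcal D$ is capped.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{theorem: fair} and~\ref{theorem: two} show that (ii) implies (i). Conversely, let $r\in\mathcal D$ not be capped. Its items of value one then contain a dependent set whose size is at most the rank of the matroid. Take a minimal such set $K$, and let $\ell=|K|\ge2$. Since $r(K)=\ell-1$ is below the rank, there is an item $c$ with $r(K+c)=\ell$. Write $K=K_0+b+d$ with $|K_0|=\ell-2$, and let $R$ be the set of items of value one outside $K+c$.

The root has three children: node $2$ with leaves $x,s$, node $3$ with leaves $x',s'$, and a leaf $q$. Leaf $x$ has utility $r$. Leaf $x'$ has the copy of $r$ that keeps $b$ and $c$ and replaces $K_0,d,R$ by new items $K_0',d',R'$. Let $E,E'$ be new disjoint sets of size $e=\ell+2|R|$. Leaves $s$, $s'$ and $q$ approve $E+d$, $E'+d'$ and $R\cup R'$ respectively. There are no other goods.

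Consider the allocation that gives $K_0+c$ to $x$, gives $K'_0+b$ to $x'$, and gives $s,s',q$ all they approve. It uses all goods and yields the vector $(e+\ell,e+\ell,2|R|)$ at the root. Since $q$ cannot obtain more than $2|R|$, every Lorenz-fair allocation has this same vector. So $q$ receives $R\cup R'$. Node $2$ receives $(E\cup K_0)+d$, which nobody else values, and exactly one of $b,c$. Node $3$ receives the other.

By symmetry, assume that the mechanism gives $b$ to node $2$. The bundle of $x$ lies in $K$, so its utility is at most $\ell-1$. Let $x$ report that it approves $K_0+d+c$. The allocation above remains non-redundant, so the same vector is forced at the root. Node $2$ no longer values $b$, and therefore receives $(E\cup K_0)+d+c$. It can give its leaves the utilities $(\ell,e)$, where $e\ge\ell$. Lorenz dominance thus gives $x$ all of $K_0+d+c$, whose true value is $\ell$. Hence (i) fails.
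\end{proof}

For $r(S)=\min(1,|S\cap\{b,d\}|)+|S\cap\{c\}|$, the lie in this proof raises a utility of at most $1$ to $2$. For deterministic mechanisms, the factor $2$ is thus needed on a fixed tree with five leaves.

\medskip
\noindent\textbf{Fairness at the root alone.} The proofs above use fairness at two levels. One may hope to restore strategyproofness by letting departments treat their members arbitrarily. We show that this does not help.

Let $\tree$ be any tree that is not monolevel. Fix an internal child $i$ of the root, two leaves $x,s\in\leaves(i)$, another child $j$ of the root, and a leaf $q\in\leaves(j)$. In the profiles that we construct, all other leaves value nothing. The next lemma says that a department that wins a contested item can still win it after becoming richer.

\begin{lemma} \label{lemma: swap}
Let $M$ be efficient and strategyproof at $x$ and $s$. Let $B,D,Q$ be disjoint sets with $|D|\ge2|B|+1$, let $c\in Q$, and let $q$ approve $Q$. Suppose that $i$ receives $c$ whenever one of $x,s$ approves $D+c$ and the other approves $D$. Then there are reports of $x$ and $s$ under which $i$ receives exactly $(B\cup D)+c$.
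\end{lemma}

\begin{proof}
If both $x$ and $s$ approve $D$, they share $D$ by efficiency. One of them, say $x$, receives at least $|B|+1$ items. From now on, $s$ approves $D$.

If $x$ approves $D+c$, it still receives at least $|B|+1$ items, as otherwise it would report $D$. By hypothesis, $c$ is among them. Its bundle therefore contains $D'+c$ for some $D'\subseteq D$ with $|D'|=|B|$.

Finally, let $x$ have the utility
$$r(S)=\min\big(|B|,|S\cap(B\cup D')|\big)+|S\cap\{c\}|.$$
By reporting that it approves $D+c$, it would obtain utility $|B|+1$. It must obtain as much when sincere, so it receives $c$. All of $B\cup D\cup Q$ can be used in this profile, by giving $B$ to $x$, $D$ to $s$ and $Q$ to $q$. Efficiency thus gives $B\cup D$ to $i$. The leaves of $i$ value no other item.
\end{proof}

\begin{theorem} \label{theorem: root}
Let $\tree$ not be monolevel, and let $\Psi_1$ be any of the four criteria, with arbitrary positive weights and with $p<1$ in the case of $p$-means. If $m$ is large enough, no efficient mechanism is both fair at the root and strategyproof at every leaf. For Lorenz dominance, $m\ge14$ suffices.
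\end{theorem}

\begin{proof}
We describe vectors at the root by the utilities of $i$ and $j$. We first find integers $\alpha\ge5$ and $\beta\ge1$ such that, under $\Psi_1$,
\begin{equation} \label{eq: threshold}
(\alpha+1,\beta)\succ(\alpha,\beta+1)\qquad\text{and}\qquad(\alpha+2,\beta+1)\succ(\alpha+3,\beta).
\end{equation}
For Lorenz dominance, take $\alpha=5$ and $\beta=6$. In general, the gain of a child with weight $w$ and utility $t\ge1$ is $-t/w$ for leximin, $(1+1/t)^w$ for Nash welfare, and $\mathrm{sign}(p)\,w\,((t+1)^p-t^p)$ for $p$-means. Giving a unit to a child with strictly larger gain is strictly better. Each of these functions decreases strictly to a limit that does not depend on $w$. We can thus choose $\beta\ge1$ with $\phi_j(\beta)<\phi_i(5)$, and then the largest $\alpha$ with $\phi_i(\alpha)>\phi_j(\beta)$. Since $\phi_i(\alpha+2)<\phi_i(\alpha+1)\le\phi_j(\beta)$, we obtain \eqref{eq: threshold}.

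Suppose that such a mechanism exists for some $m\ge\alpha+\beta+3$. Take disjoint sets with $|B|=2$, $|D|=\alpha$ and $|Q|=\beta+1$, and let $c\in Q$. Efficiency and the first comparison in \eqref{eq: threshold} give the hypothesis of Lemma~\ref{lemma: swap}. The lemma provides a profile where the vector at the root is $(\alpha+3,\beta)$ and $i$ holds $c$. Moving $c$ to $q$ yields $(\alpha+2,\beta+1)$, which contradicts fairness at the root.
\end{proof}

If the department itself must also have no reason to lie, the lemma can be iterated. For $S\subseteq\items$, let $u^S$ be the profile in which $x$, $s$ and $q$ all approve $S$.

\begin{theorem} \label{theorem: starve}
Let $\tree$ not be monolevel, and let $M$ be efficient and strategyproof at every node other than the root. For every integer $1\le t\le m-3$, at least one of the following holds:
\begin{enumerate}
\item[(i)] node $j$ receives fewer than $t$ items at $u^\items$;
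\item[(ii)] node $i$ receives at most $3$ items at $u^Q$, for some set $Q$ of $t$ items.
\end{enumerate}
In particular, for $m\ge6$ there is a profile in which $i$ and $j$ value the same items, no other child of the root values anything, and one of the two receives at most a fraction $3/\sqrt m$ of these items.
\end{theorem}

\begin{proof}
Suppose that (i) fails, and let $Q$ consist of $t$ items that $q$ receives at $u^\items$. From now on, $q$ approves $Q$. Call a set \emph{obtainable} if it is contained in the bundle of $i$ for some reports of $x$ and $s$. By strategyproofness at $i$, whatever the utilities of $x$ and $s$, node $i$ has utility at least $\hat v_i(S)$ for every obtainable $S$.

When $x$ and $s$ approve $\items$, leaf $q$ receives all of $Q$, as otherwise it would report $\items$. Hence no obtainable set has more than $m-t$ items.

Suppose that $i$ receives at least $4$ items at $u^Q$, and take three items $D\subseteq\items\setminus Q$. When $x$ and $s$ approve $D\cup Q$, node $i$ receives at least $4$ items, and by efficiency these include $D$. So $D+c$ is obtainable for some $c\in Q$.

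Enlarge $D$ to a maximal subset of $\items\setminus Q$ for which $D+c$ is obtainable. If one of $x,s$ approves $D+c$ and the other approves $D$, then $i$ has utility at least $|D|+1$, so it receives $c$. If there were an item $b\notin D\cup Q$, Lemma~\ref{lemma: swap} with $B=\{b\}$ would show that $D+b+c$ is obtainable, contrary to maximality. Hence $D=\items\setminus Q$, and the obtainable set $D+c$ has $m-t+1$ items. This contradiction proves (ii). The last assertion follows with $t=\lceil\sqrt m\,\rceil$.
\end{proof}

\section{Multilevel General Yankee Swap} \label{section: mgys}

We finally turn to coalitions of leaves. Exact fairness cannot resist them, even for binary additive utilities, where \textbf{DMA} is strategyproof at every node.

\begin{proposition}
Let $\tree$ not be monolevel and let $m\ge10$. No mechanism that is Lorenz-dominating at the root is group strategyproof for the leaves, even if all utilities and reports are binary additive.
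\end{proposition}

\begin{proof}
Take $x,s,q$ as in the previous section, and disjoint sets $B,B',J$ of sizes $4,4,2$. Let $x$, $s$ and $q$ approve $B$, $B'$ and $B\cup B'$ respectively. Then $q$ receives $4$ items, and one of $x,s$, say $x$, receives at most $2$. Pick $b\in B$, and let $x$ report $B\cup J$ while $q$ reports $B'+b$. The ten valued items can be split equally at the root, so $q$ receives $B'+b$ and $x$ receives $(B-b)\cup J$. Their true utilities rise to $5$ and $3$.
\end{proof}

\noindent\textbf{Algorithm.} The Multilevel General Yankee Swap (\textbf{MGYS}) of \cite{LBBM} maintains a non-redundant allocation, whose vector of leaf utilities $y$ is initially zero. At each step it walks from the root to an active leaf $x$, always choosing a child of largest gain among those that still have an active leaf, with ties broken by index. If a transfer path to an unallocated good exists, $y_x$ increases by one and the other coordinates are unchanged. Otherwise $x$ becomes inactive, and keeps its utility. The algorithm stops when no leaf is active, and its output is efficient \cite{LBBM}.

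By \cite[Lemmas 2.2 and 2.3]{VZ}, a transfer path exists exactly when $y+\chi_x$ is feasible. Each step is therefore a feasibility test, and the leaf selected depends on the reports only through the answers to earlier tests.

\begin{theorem} \label{theorem: gsp}
On every tree and for all MRFs, \textbf{MGYS} is group strategyproof for the leaves.
\end{theorem}

\begin{proof}
Suppose that every member of $K$ gains when the profile changes from $u$ to $u'$. Let $z$ and $z'$ be the final vectors of the two runs, and let $\pi'$ be the output for $u'$. Then
\begin{equation} \label{eq: gain}
z'_k=|\pi'(k)|\ \ge\ u_k(\pi'(k))\ \ge\ z_k+1\qquad\text{for all }k\in K.
\end{equation}
The runs thus differ. At the first test on which they do, both have the same vector $y$ and have selected the same leaf $x$. Note that $y\le z$ and $y\le z'$.

Suppose that $y+\chi_x$ is feasible for $u'$ only. For $k\notin K$ we have $(y+\chi_x)_k\le z'_k=u_k(\pi'(k))$. For $k\in K$ we have $(y+\chi_x)_k\le z_k+1\le u_k(\pi'(k))$. Subsets of the bundles of $\pi'$ then show that $y+\chi_x$ is feasible for $u$, a contradiction.

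Suppose that $y+\chi_x$ is feasible for $u$ only. By Fact~\ref{fact: tight}, $x$ lies in a set $A$ that is tight for $y$ under $u'$. Since $z'\ge y$ is feasible for $u'$, we have $z'_k=y_k\le z_k$ for all $k\in A$. By \eqref{eq: gain}, $A$ is disjoint from $K$. The value $f(A)$ is then the same for both profiles, so $A$ is also tight under $u$. This contradicts the feasibility of $y+\chi_x$.
\end{proof}

The fairness of \textbf{MGYS} is assessed experimentally in \cite{LBBM}. It also has the following worst-case guarantee.

\begin{theorem} \label{theorem: prop}
Let $\pi$ be the output of \textbf{MGYS}, and let $a$ be a node with $k$ children whose criterion is Lorenz dominance. Every child $j$ of $a$ receives its proportional share:
$$v_j(\pi)\ge\big\lfloor\hat v_j(\pi(a))/k\big\rfloor.$$
\end{theorem}

\begin{proof}
Let $y$ be the vector at the moment when the last leaf of $j$ becomes inactive, so that $y(\leaves(j))=v_j(\pi)$. Until then, a sibling of $j$ was chosen only when its utility was at most that of $j$. Hence $y(\leaves(a))\le k\,v_j(\pi)+k-1$.

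No coordinate of $y$ in $\leaves(j)$ can be raised, so some tight set $A$ contains $\leaves(j)$. The leaves of $j$ can share $\pi(a)$ while the leaves in $A\setminus\leaves(a)$ keep their final bundles. Therefore
$$\hat v_j(\pi(a))+y(A\setminus\leaves(a))\le f(A)=y(A).$$
It follows that $\hat v_j(\pi(a))\le y(\leaves(a))\le k\,v_j(\pi)+k-1$.
\end{proof}

\section{Future Work}

Under Lorenz dominance, the best incentive ratio compatible with exact multilevel fairness is $2$, and capped utilities are the maximal class on which a deterministic fair mechanism can be strategyproof. For general matroid-rank utilities, a designer can choose between \textbf{DMA}, which is exactly fair and bounds the gain from lying, and \textbf{MGYS}, which is proportional and group strategyproof for the leaves.

We have not determined what lies between these two mechanisms. In particular, we do not know whether an efficient mechanism that is strategyproof for the leaves can give every child of the root a constant fraction of its Lorenz-dominating utility, up to rounding and independently of the number of children.

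Randomization is another open direction. Theorem~\ref{theorem: lower} applies to lotteries over fair allocations, but our proofs of Theorems~\ref{theorem: root} and~\ref{theorem: starve} use determinism. It would be interesting to know how much fairness is compatible with strategyproofness in expectation at every node.

\begin{thebibliography}{99}

\bibitem{BEF} M.~Babaioff, T.~Ezra, and U.~Feige. Fair and truthful mechanisms for dichotomous valuations. In \emph{AAAI}, 2021. arXiv:2002.10704.

\bibitem{BV} S.~Barman and P.~Verma. Truthful and fair mechanisms for matroid-rank valuations. In \emph{AAAI}, 2022. arXiv:2109.05810.

\bibitem{HDRF} A.~A. Bhattacharya, D.~Culler, E.~Friedman, A.~Ghodsi, S.~Shenker, and I.~Stoica. Hierarchical scheduling for diverse datacenter workloads. In \emph{SoCC}, 2013.

\bibitem{CDZ} N.~Chen, X.~Deng, and J.~Zhang. How profitable are strategic behaviors in a market? In \emph{ESA}, 2011.

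\bibitem{Delegated} A.~Deligkas, M.~Fasoulakis, S.~D. Ioannidis, A.~Mancho, and E.~Markakis. Delegated fair division. arXiv:2607.27743, 2026.

\bibitem{HPPS} D.~Halpern, A.~D. Procaccia, A.~Psomas, and N.~Shah. Fair division with binary valuations: One rule to rule them all. In \emph{WINE}, 2020. arXiv:2007.06073.

\bibitem{KTY} F.~Kojima, A.~Tamura, and M.~Yokoo. Designing matching mechanisms under constraints: An approach from discrete convex analysis. \emph{Journal of Economic Theory}, 176, 2018.

\bibitem{KH} B.~Korte and D.~Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Annals of Discrete Mathematics}, 2, 1978.

\bibitem{LBBM} M.~Lucet, N.~Benabbou, A.~Beynier, and N.~Maudet. Multilevel fair allocation with matroid-rank preferences. arXiv:2512.24105, 2025.

\bibitem{LBBM2} M.~Lucet, N.~Benabbou, A.~Beynier, and N.~Maudet. Multilevel fair allocation under additive preferences. arXiv:2608.24400, 2026.

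\bibitem{MS} P.~Milgrom and I.~Segal. Clock auctions and radio spectrum reallocation. \emph{Journal of Political Economy}, 128(1), 2020.

\bibitem{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{ST} W.~Suksompong and N.~Teh. Weighted fair division with matroid-rank valuations: Monotonicity and strategyproofness. \emph{Mathematical Social Sciences}, 126, 2023. arXiv:2303.14454.

\bibitem{TY} B.~Tao and M.~Yang. Fair and almost truthful mechanisms for additive valuations and beyond. arXiv:2306.15920, 2023.

\bibitem{VZ} V.~Viswanathan and Y.~Zick. A general framework for fair allocation under matroid rank valuations. In \emph{EC}, 2023. arXiv:2208.07311.

\bibitem{XL} M.~Xiao and J.~Ling. Algorithms for manipulating sequential allocation. In \emph{AAAI}, 2020.

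\end{thebibliography}

\end{document}
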